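# THE EFFECT OF ONE OUTLIER ON ADVERSARIAL TRAINING: A SHARP CHARACTERIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

It has been argued that adversarial training ignores a few outliers that would derail standard training. We determine when this holds for linear classifiers trained by gradient descent on the logistic loss with $l_2$ radius $\varepsilon$. On a finite dataset, adversarial training is stable to outliers exactly when it *cannot* fit the clean data.

If the clean margin exceeds $\varepsilon$, one correctly labelled outlier can steer training to any $\varepsilon$-robust separator, whatever the sample size $N$. For a fixed outlier, the drift takes order $N\log N$ steps, and we identify its limiting trajectory. If instead every classifier has adversarial training error at least $R>0$, changing a fraction $\alpha$ of the data turns the classifier by $O(\sqrt{\alpha/(\varepsilon R)})$. This bound holds at every iteration and in every dimension, without a regularizer. Its order is optimal in $\alpha$, $\varepsilon$ and $R$, and we find the optimal constant for the final classifier under added outliers. No such bound holds for standard training.

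## 1 INTRODUCTION

Adversarial training (Madry et al., 2018) protects a classifier against small changes to every input. An outlier is a large change to one input, and it is natural to hope for protection against that as well. For a linear classifier, with labels absorbed into the data, adversarial training solves

$$\min_w\ \frac1N\sum_{i=1}^N\max_{\|x-x_i\|\le\varepsilon}\ell(w^Tx)=\min_w\ \frac1N\sum_{i=1}^N\ell(w^Tx_i-\varepsilon\|w\|).\tag{1}$$

The paper *The Effect of Adversarial Training: A Theoretical Characterization* (henceforth EAT) argues that this hope is justified. It takes clean data with margin larger than $\varepsilon$ and adds a few outliers. The solution of (1) then points along a weighted sum of the data. If all the weights are comparable, the outliers contribute little to that sum.

We ask how far a fraction $\alpha$ of outliers can actually turn the classifier, and at what stage of training. The answer has two parts.

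First, stability fails in the setting of EAT. The weights are not comparable: the outliers keep a constant share of the total weight however rare they are. We show that one outlier can select any separator of the clean data with margin larger than $\varepsilon$ (Theorem 1). Gradient descent first finds the clean hard margin classifier. After order $N\log N$ steps it moves along a constrained gradient flow of the outliers' hinge loss (Theorem 2).

Second, stability holds when the clean data cannot be fitted. If $R$ is the least adversarial training error, then replacing $k$ of $N$ points changes the direction of every iterate by at most

$$\sqrt{\frac{24\,k}{\varepsilon RN}}.$$

This is optimal up to a constant factor (Theorem 3). The objective need not be strongly convex or have a minimizer, and the iterates may diverge.

### 1.1 RELATED WORK

On separable data, gradient descent converges in direction to the hard margin classifier (Soudry et al., 2018; Ji & Telgarsky, 2018). Li et al. (2020) prove the same for $l_2$ adversarial training with radius below the margin, and Charles et al. (2019) bound the time it needs to reach margin $\varepsilon$. For radii above the margin, Li et al. relate the solution to a norm-penalized one. The penalty depends on the data, so stability bounds for a fixed regularizer (Bousquet & Elisseeff, 2002) do not apply.

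The closest upper bounds come from algorithmic stability (Hardt et al., 2016). After $t$ steps of size $\eta$ on a convex adversarial loss, replacing one point moves the parameters by $O(\eta\sqrt t+\eta t/N)$ (Xing et al., 2021) or $O(\varepsilon\eta t+\eta t/N)$ (Xiao et al., 2022). These results cover stochastic gradients and more general losses than ours. However, they grow with $t$ and do not vanish as $N\to\infty$. For (1), our bound on the direction has neither drawback. Its proof uses the nonexpansiveness argument of Hardt et al. and a discrete form of the smoothing estimate of Brezis (1973). Talwar (2020) bounds the classification error of convex surrogates under corruption, assuming a local density condition on the clean data.

In data poisoning, a target model is installed by cancelling the clean gradient (Koh et al., 2022). Lu et al. (2023) show that, for standard logistic regression, a parameter $w$ with $w^T\nabla\mathcal L(w)<0$ can be installed by any positive fraction of poison. Theorem 1(a) adapts this idea to adversarial training, using a single short, correctly labelled point.

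Theorem 2 is related to the two-phase dynamics caused by small weight decay (Lyu et al., 2024), and to the limiting paths of logistic regression at large initialization (Xiao & Jia, 2026). In our setting the slow phase is caused by outliers.

## 2 NOTATIONS AND ASSUMPTIONS

**Notations.** We write $x$ for the product of an input and its label, and $\|\cdot\|$ for the $l_2$ norm. A *dataset* is a probability measure $\mu$ on the closed unit ball of $\mathbb R^d$, for instance an empirical measure. Its mean is $\bar x$. We fix $0<\varepsilon<1$ and put

$$\ell(s)=\log(1+e^{-s}),\qquad q(s)=-\ell'(s)=\frac1{1+e^s},\qquad m_w(x)=w^Tx-\varepsilon\|w\|.$$

The objective $\mathcal L_\mu(w)=\mathbb E_\mu\,\ell(m_w)$ is convex. For $w\ne0$ with direction $v=w/\|w\|$,

$$\nabla\mathcal L_\mu(w)=-\mathbb E_\mu\big[q(m_w(x))(x-\varepsilon v)\big].$$

We call $q(m_w(x))$ the *weight* of $x$, and write $M_\mu(w)=\mathbb E_\mu\,q(m_w)$ for the mean weight.

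**Definition 1** (Strong separability, after EAT). *The margin of $\mu$ is $\gamma=\max_{\|v\|=1}\min_{x\in\operatorname{supp}\mu}v^Tx$. The dataset is $\varepsilon$-strongly linearly separable if $\gamma>\varepsilon$.*

In that case the maximizer $u$ is the hard margin classifier. The support vectors are $S=\{x\in\operatorname{supp}\mu:u^Tx=\gamma\}$, and SVM duality gives $\gamma u\in\operatorname{conv}S$.

**Definition 2** (Adversarial error). *Let $\operatorname{err}_\mu(w)=\mu\{x:m_w(x)\le0\}$ and $R(\mu)=\inf_{w\neq0}\operatorname{err}_\mu(w)$.*

A finitely supported $\mu$ is $\varepsilon$-strongly linearly separable if and only if $R(\mu)=0$. Since $q(0)=1/2$ and $q=1-e^{-\ell}$, monotonicity of $q$ and Jensen's inequality give

$$\tfrac12\operatorname{err}_\mu\le M_\mu\le1-e^{-\mathcal L_\mu}\le\mathcal L_\mu,\qquad\|\nabla\mathcal L_\mu\|\le(1+\varepsilon)M_\mu.\tag{2}$$

Training starts at the origin, where perturbations have no effect. As in Li et al. (2020), the first step therefore uses the unperturbed data:

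$$w_1=\eta\bar x/2,\qquad w_{t+1}=w_t-\eta\nabla\mathcal L_\mu(w_t),\qquad v_t=w_t/\|w_t\|.$$

**Assumption 1.** *Every dataset on which we train has $\kappa:=1-\varepsilon/\|\bar x\|>0$, and the step size satisfies $0<\eta\le\kappa^2/4$.*

The first condition excludes only a trivial case. If $\|\bar x\|\le\varepsilon$, then $w=0$ minimizes $\mathcal L_\mu$ by Jensen's inequality.

Primes denote a run on a second dataset $\mu'$ with the same step size. An *$\alpha$-contamination* of $\mu$ is a dataset $\mu'=(1-\alpha)\mu+\alpha\nu$, where the outliers $\nu$ form an arbitrary dataset. We write $\beta=\alpha/(1-\alpha)$. Both $\alpha$-contamination and replacement of a fraction $\alpha$ of the points give total variation distance $\operatorname{TV}(\mu,\mu')\le\alpha$.

## 3 ONE OUTLIER STEERS ADVERSARIAL TRAINING ON $\varepsilon$-STRONGLY LINEARLY SEPARABLE DATA

We begin with three lemmas that hold with or without separability. They are proved in Appendices A and B. The first says that the gradient of the adversarial loss controls the direction of the classifier, regardless of its norm.

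**Lemma 1.** *Let $w,w'\neq0$ have norms $\rho,\rho'$ and directions $v,v'$. Put $\Delta=\nabla\mathcal L_\mu(w)-\nabla\mathcal L_\mu(w')$ and $\underline M=\min\{M_\mu(w),M_\mu(w')\}$. Then*

$$\tfrac\varepsilon2\,\underline M\,(\rho+\rho')\,\|v-v'\|^2\le\Delta^T(w-w'),\tag{3}$$

$$\|\Delta\|^2\le\Big(1+\frac{2\varepsilon\underline M}{\rho+\rho'}\Big)\,\Delta^T(w-w').\tag{4}$$

*In particular,*

$$\varepsilon R(\mu)\,\|v-v'\|^2\le4\|\Delta\|.\tag{5}$$

**Lemma 2.** *Write $L_t=\mathcal L_\mu(w_t)$ and $G_t=\|\nabla\mathcal L_\mu(w_t)\|$. For all $t\ge1$:*

1. *$\|w_t\|\ge\eta\varepsilon/2$, $L_t<\log2$ and $M_\mu(w_t)\le1/2$;*
2. *$L_{t+1}\le L_t-\eta G_t^2/2$, and $G_t$ is nonincreasing and tends to $0$;*
3. *$\|w_{t+1}-p\|^2\le\|w_t-p\|^2-2\eta\,(L_{t+1}-\mathcal L_\mu(p))$ for all $p\in\mathbb R^d$;*
4. *$\eta tG_t\le2\|w_t\|$.*

**Lemma 3.** *If $\operatorname{TV}(\mu,\mu')\le\alpha$, then $\|\nabla\mathcal L_\mu(w)-\nabla\mathcal L_{\mu'}(w)\|\le2\alpha$ for all $w\ne0$, and $\|w_t-w_t'\|\le2\alpha\eta t$ for all $t\ge1$.*

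We record two consequences. First, if $R(\mu)>0$, then (5) and $G_t\to0$ show that $v_t$ is a Cauchy sequence. We call its limit $v(\mu)$. By (5) again, $v(\mu)$ is the direction of any nonzero minimizer of $\mathcal L_\mu$. Second, an $\alpha$-contamination satisfies $(1-\alpha)\nabla\mathcal L_\mu=\nabla\mathcal L_{\mu'}-\alpha\nabla\mathcal L_\nu$, so

$$\limsup_{t\to\infty}\|\nabla\mathcal L_\mu(w_t')\|\le(1+\varepsilon)\beta.\tag{6}$$

### 3.1 Where an Outlier Can Move the Classifier

For the rest of this section, let $\Gamma=\gamma-\varepsilon>0$. Define the adversarial margin and the set of robust separators by

$$\varphi(y)=\min_{x\in\operatorname{supp}\mu}m_y(x),\qquad V=\{v:\|v\|=1,\ \varphi(v)>0\}.$$

For every $w\ne0$, the gradient formula gives

$$-u^T\nabla\mathcal L_\mu(w)\ge\Gamma M_\mu(w).\tag{7}$$

At a nonzero minimizer of a contaminated loss, (7) and (2) imply $(1-\alpha)\Gamma M_\mu\le\alpha(1+\varepsilon)M_\nu$. The outliers thus carry a share of at least $\Gamma/(1+\gamma)$ of the total weight, *for every $\alpha>0$*. This is where the argument of EAT breaks down.

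**Theorem 1.** *Let $\mu$ be $\varepsilon$-strongly linearly separable, and let $0<\alpha<1$.*

*(a) For every $v\in V$ there is a point $z$ with $\|z\|<\varepsilon$ and $u^Tz>0$ such that $\mu'=(1-\alpha)\mu+\alpha\delta_z$ satisfies $\|\bar x'\|>\varepsilon$ and $v_t'\to v$.*

*(b) For every $\alpha$-contamination, $\limsup_t\operatorname{err}_\mu(w_t')\le4\beta/\Gamma$. In particular, if $\mu$ is finitely supported and all its masses exceed $4\beta/\Gamma$, then $v_t'\in V$ for all large $t$.*

The proof is in Appendix C. The condition $u^Tz>0$ means that the clean hard margin classifier labels the outlier correctly. Part (b) is what remains of the stability claim: rare outliers cannot push the clean margin below $\varepsilon$. By part (a), one outlier can remove almost all of the margin beyond $\varepsilon$ when $d\ge2$.

### 3.2 When the Classifier Moves

We now fix the outliers $\nu$ and let their proportion vanish. Put

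$$K=\{y:\varphi(y)\ge1\},\qquad h(y)=\mathbb E_{z\sim\nu}\,(\varepsilon\|y\|-y^Tz)_+.$$

The set $K$ is closed and convex, and its unique point of least norm is $u/\Gamma$. The *gradient flow of $h$ on $K$* is a continuous curve $y:[0,\infty)\to K$, locally Lipschitz on $(0,\infty)$, such that

$$y(0)=u/\Gamma,\qquad\dot y^T(y-p)\le h(p)-h(y)\quad\text{for all }p\in K\text{ and almost every time}.\tag{8}$$

**Theorem 2.** *Let $\mu$ be $\varepsilon$-strongly linearly separable, with $\eta<\kappa^2/4$. Suppose no unit vector $v$ has $v^Tx\ge\varepsilon$ on all of $\operatorname{supp}\mu\cup\operatorname{supp}\nu$. Then (8) has a unique solution, and this solution converges to the unique minimizer $y(\infty)$ of $h$ on $K$.*

*Let $\mu_N\to\mu$ weakly, with $\operatorname{supp}\mu_N\subseteq\operatorname{supp}\mu$, and let $0<\alpha_N\to0$. Train on $(1-\alpha_N)\mu_N+\alpha_N\nu$ for $t_N\to\infty$ steps, where*

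$$\frac{\eta\,\alpha_Nt_N}{\log(1/\alpha_N)}\to\tau\in[0,\infty].$$

*Then $v'_{t_N}\to y(\tau)/\|y(\tau)\|$. If $\tau>0$, then also $w'_{t_N}/\log(1/\alpha_N)\to y(\tau)$.*

**Corollary 1.** *Let $\nu=\delta_z$ with $\|z\|<\varepsilon$. Then $y(\infty)$ has direction $u$ if and only if $\varepsilon u\in\operatorname{conv}(S\cup\{z\})$. In particular, every such $z$ outside the span of the support vectors changes the limit.*

Both proofs are in Appendix D. We make three remarks.

- The theorem applies almost surely to $N$ independent samples from $\mu$ together with one outlier. A run stopped at $1\ll t\ll N\log N$ recovers the clean hard margin classifier. The stability observed in that range comes from early stopping.
- By homogeneity, the final direction minimizes the ratio $h(v)/\varphi(v)$ over $V$. It depends on the clean distribution only through its support.
- The outlier need not depend on the sample. Given a target $v\in V$, take $z=rv$ with $0<r<\varepsilon$. The ratio at $v$ is $(\varepsilon-r)/\varphi(v)$, and at any $v'\in V$ it is at least $\varepsilon-rv^Tv'$. Hence the final direction tends to $v$ as $r\uparrow\varepsilon$.

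## 4 STABILITY WHEN THE CLEAN DATA ARE NOT $\varepsilon$-STRONGLY LINEARLY SEPARABLE

In Section 3 the outlier prevails because the clean weights vanish. By (2), they cannot all vanish when $R(\mu)>0$.

### 4.1 Training Error Does Not Stabilize Standard Training

Non-vanishing weights alone are not sufficient.

**Example 1.** *Take $\varepsilon=0$. Let $\mu$ put mass $2/3$ on $e_1$ and mass $1/3$ on $-e_1$ in $\mathbb R^2$. Every classifier has error at least $1/3$, and gradient descent converges to $(\log2)e_1$. Now add the point $e_2$ with any mass $\alpha>0$. The loss splits over the two coordinates. The first still converges to $\log2$, while the second diverges, so the limiting direction is $e_2$.*

### 4.2 Training Error Stabilizes Adversarial Training at All Times

For $\varepsilon>0$, inequality (3) converts the weights into a restoring force on the direction. This gives our main result.

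**Theorem 3.** *(a) If $\operatorname{TV}(\mu,\mu')\le\alpha$, then for every $t\ge1$,*

$$\min\{\operatorname{err}_\mu(w_t),\operatorname{err}_\mu(w_t')\}\cdot\|v_t-v_t'\|^2\le\frac{24\,\alpha}{\varepsilon}.$$

*In particular, if $R=R(\mu)>0$, then*

$$\sup_{t\ge1}\|v_t-v_t'\|^2\le\frac{24\,\alpha}{\varepsilon R}.$$

*(b) If $R=R(\mu)>0$ and $\mu'$ is an $\alpha$-contamination of $\mu$, then*

$$\|v(\mu)-v(\mu')\|^2\le\frac{4(1+\varepsilon)}{\varepsilon R}\cdot\frac{\alpha}{1-\alpha}.$$

*(c) For all $\varepsilon,R\in(0,1)$, there are a two-point dataset $\mu$ in $\mathbb R^2$ with $R(\mu)=R$ and a single outlier for which the ratio of the two sides in (b) tends to $1$ as $\alpha\to0$. If $\alpha,\varepsilon,R\le1/4$, the same example satisfies*

$$\|v(\mu)-v(\mu')\|^2\ge\min\Big\{2,\ \frac{\alpha}{2\varepsilon R}\Big\}.$$

The proof is in Appendix E. Time drops out of (a) for the following reason. The parameters of the two runs separate at most linearly in $t$, while each gradient is at most of order $\|w_t\|/(\eta t)$. The right side of (3) is bounded by a product of the two, so $t$ cancels. The remaining norms cancel against the left side.

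- For $\alpha,\varepsilon,R\le1/4$, the worst-case influence of outliers is $\Theta(\min\{1,\sqrt{\alpha/(\varepsilon R)}\})$. One point among $N$ can have influence of order $N^{-1/2}$, rather than the usual $N^{-1}$.
- Part (a) certifies predictions. A test point $x$ in the unit ball with $|v_t^Tx|>\sqrt{24\alpha/(\varepsilon R)}$ keeps its predicted label when a fraction $\alpha$ of the training set is changed.
- The first inequality in (a) also covers separable data. Rare outliers can turn the classifier substantially only at times when one of the two runs nearly fits the clean data.

The two regimes combine into an exact criterion.

**Corollary 2.** *Let $d\ge2$, let $\mu$ be finitely supported, and let $\eta<\kappa^2/4$. Then*

$$\lim_{\alpha\to0}\ \sup_\nu\ \sup_{t\ge1}\|v_t-v_t'\|=0$$

*if and only if $\mu$ is not $\varepsilon$-strongly linearly separable.*

*Proof.* Assumption 1 holds for all contaminations once $\alpha$ is small. If $R(\mu)>0$, apply Theorem 3(a). Otherwise $v_t\to u$, by Step 1 of Appendix D with $\mu_N=\mu$. The set $V$ is open in the sphere, so it contains some $v\ne u$. Apply Theorem 1(a) to this $v$. $\square$

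## 5 WORKED EXAMPLES

### 5.1 An Outlier in an Unused Coordinate

We revisit Example 1 of EAT with one outlier. The clean data have margin $\gamma>\varepsilon$ and are orthogonal to a unit vector $e$. The outlier is $z=re$ with $0<r<\varepsilon$.

Among directions with $v^Te=\sin\psi$, the value of $h$ is constant and $\varphi$ is largest at $v=u\cos\psi+e\sin\psi$. By Theorem 2, the final direction for a vanishing outlier proportion minimizes

$$\frac{\varepsilon-r\sin\psi}{\gamma\cos\psi-\varepsilon}\qquad\text{over }|\psi|<\arccos(\varepsilon/\gamma).$$

Setting the derivative to zero gives

$$\frac{\cos\psi}{\gamma}+\frac{\sin\psi}{r}=\frac1\varepsilon .$$

The angle is never zero, although it is small when $r$ is small or $\varepsilon$ is close to $\gamma$. For $\gamma=1$, $\varepsilon=1/4$ and $r=1/5$, it is about $40^\circ$. Standard training finds the hard margin classifier of the union, for which $\tan\psi=\gamma/r$, or about $79^\circ$. Adversarial training roughly halves the angle here, and further clean data do not remove the rest.

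### 5.2 Other Attack Norms

For minimizers, stability extends to $l_p$ attacks with $1<p<\infty$ (Appendix F). It fails for $l_\infty$ attacks, where $m_w(x)=w^Tx-\varepsilon\|w\|_1$. The cause is the instability of $l_1$ methods under duplicated features (Xu et al., 2012).

**Example 2.** *Put mass $R$ at the origin and mass $1-R>\varepsilon$ at $(1,1)$. The least adversarial error is $R$. Add $z=(1,-1)$ with any mass $\alpha\in(0,1)$. The loss is coercive and decreases from the origin along $e_1$, so its minimizers exist and are nonzero. On the sphere $\|w\|_1=\rho$, only $\rho e_1$ maximizes both $w^T(1,1)$ and $w^Tz$. Hence every minimizer has direction $e_1$. With $z=(-1,1)$ instead, every minimizer has direction $e_2$.*

## 6 CONCLUSION

Linear $l_2$ adversarial training owes its stability to the clean points that it fails to fit. When there are none, one outlier can choose the final classifier among all robust separators, and a fixed outlier acts on the time scale $N\log N$. When a fraction $R$ cannot be fitted, the worst-case influence is of order $\sqrt{\alpha/(\varepsilon R)}$ throughout training.

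Our results concern bounded data, the logistic loss and full-batch gradient descent from the origin. We do not know the best constant in Theorem 3(a), or whether a bound uniform in time holds for stochastic gradients.

## A PROOF OF LEMMA 1

*Proof.* Write $m=m_w(x)$, $q=q(m)$ and $M=\mathbb E_\mu q$, with primes for the same quantities at $w'$. Let $D=\|v-v'\|$. Since $1-v^Tv'=D^2/2$,

$$(x-\varepsilon v)^T(w'-w)=m'-m+\varepsilon\rho'D^2/2.$$

Multiply by $q$ and integrate. Then add the identity obtained by exchanging $w$ and $w'$. This gives

$$\Delta^T(w-w')=A+B,\qquad A=\mathbb E\,(q-q')(m'-m),\qquad B=\tfrac\varepsilon2D^2(M\rho'+M'\rho).$$

The function $q(\cdot)$ is decreasing and $\frac14$-Lipschitz, so $A\ge4\,\mathbb E(q-q')^2\ge0$. This proves (3). Inequality (5) follows from $\underline M\ge R(\mu)/2$ and $\|w-w'\|\le\rho+\rho'$.

For (4), assume by symmetry that $M'=\underline M$, and write

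$$\Delta=-\mathbb E\big[(q-q')(x-\varepsilon v)\big]+\varepsilon M'(v-v').$$

The first term has norm at most $2(\mathbb E(q-q')^2)^{1/2}\le\sqrt A$. The second has norm $\varepsilon\underline MD\le\sqrt{cB}$, where $c=2\varepsilon\underline M/(\rho+\rho')$. By Cauchy–Schwarz, $\|\Delta\|^2\le(1+c)(A+B)$. $\square$

## B PROOFS OF LEMMAS 2 AND 3

*Proof of Lemma 2.* Drop the subscript $\mu$. Put $a=\|\bar x\|$, $e=\bar x/a$ and $r=\eta a/2$, so that $w_1=re$ and $a-\varepsilon=a\kappa$. We use

$$\log2-s/2\le\ell(s)\le\log2-s/2+s^2/8.$$

At $w_1$ we have $\mathbb E\,m_{w_1}=ra\kappa$ and $|m_{w_1}|\le2r$. The upper bound on $\ell$ gives

$$2(\log2-L_1)\ge ra\kappa-r^2\ge ra\kappa\,(1-\kappa/8).\tag{9}$$

For every $w$, the lower bound on $\ell$ and $\|w\|\ge e^Tw$ give

$$2(\log2-\mathcal L(w))\le a\kappa\,e^Tw.\tag{10}$$

Let $\Omega$ be the closed convex set $\{\mathcal L\le L_1\}$. On $\Omega$, (9) and (10) imply

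$$\|w\|\ge(1-\kappa/8)r\ge(1-\kappa)r=\eta\varepsilon/2.$$

Moreover $\mathcal L<\log2$ on $\Omega$, so $M\le1/2$ there by (2). The Hessian

$$\nabla^2\mathcal L=\mathbb E\big[\ell''(m_w)(x-\varepsilon v)(x-\varepsilon v)^T\big]+\frac{\varepsilon M}{\|w\|}(I-vv^T)$$

is positive semidefinite, and on $\Omega$ it satisfies

$$\eta\|\nabla^2\mathcal L\|\le\eta+\frac{\eta\varepsilon}{2\|w\|}\le\frac\kappa4+\frac{1-\kappa}{1-\kappa/8}\le\frac\kappa4+1-\frac{7\kappa}8<1.$$

Let $w\in\Omega$ with $g=\nabla\mathcal L(w)\neq0$. The set of $s\ge0$ with $w-sg\in\Omega$ is a closed interval of positive length. On this interval,

$$\mathcal L(w-sg)\le\mathcal L(w)-s\Big(1-\frac s{2\eta}\Big)\|g\|^2.$$

The right side is below $L_1$ for $0<s\le\eta$, so the interval cannot end in $(0,\eta]$. By induction, every segment $[w_t,w_{t+1}]$ lies in $\Omega$. This proves item 1 and the descent inequality in item 2.

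Next, $\nabla\mathcal L(w_{t+1})=(I-\eta H)\nabla\mathcal L(w_t)$, where $H$ is the average Hessian on the segment. Hence $G_{t+1}\le G_t$. Since $\mathcal L\ge0$, the descent inequality also gives $G_t\to0$.

For item 3, expand $\|w_{t+1}-p\|^2$. Then use $\nabla\mathcal L(w_t)^T(w_t-p)\ge L_t-\mathcal L(p)$ and $\eta^2G_t^2\le2\eta(L_t-L_{t+1})$.

For item 4, sum item 3 over steps $1,\dots,t-1$ with $p=w_t$:

$$\|w_1-w_t\|^2\ge2\eta\sum_{s=2}^t(L_s-L_t).$$

By (10) and then (9),

$$\|w_t\|^2-\|w_1-w_t\|^2=\eta a\,e^Tw_t-r^2\ge\frac{2\eta}\kappa(\log2-L_t)-r^2\ge2\eta(L_1-L_t)+\tfrac74r^2-r^2.$$

Item 2 gives $L_s-L_t\ge(t-s)\eta G_t^2/2$. Adding the last two displays,

$$\|w_t\|^2\ge2\eta\sum_{s=1}^t(L_s-L_t)\ge\eta^2G_t^2\,\frac{t(t-1)}2.$$

This proves item 4 for $t\ge2$. For $t=1$, we have $|q(m_{w_1})-\frac12|\le r/2$. Therefore $G_1\le(a-\varepsilon)/2+r\le a$, and $\eta G_1\le2r$. $\square$

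*Proof of Lemma 3.* The ball of radius $1$ centred at $-\varepsilon v$ contains both $0$ and $x-\varepsilon v$. It therefore contains $q(m_w(x))(x-\varepsilon v)$ for every $x$ in the unit ball. Integrals of a function whose range has diameter at most $2$ differ by at most $2\operatorname{TV}(\mu,\mu')$. This proves the first claim. The same reasoning gives $\|w_1-w_1'\|\le\alpha\eta$.

Apply (4) to $\mathcal L_\mu$ at $w_t$ and $w_t'$. Lemma 2(1), used for each run, gives $\underline M\le1/2$ and $\rho+\rho'\ge\eta\varepsilon$. Thus

$$\eta\|\Delta\|^2\le(\eta+1)\,\Delta^T(w_t-w_t')\le2\,\Delta^T(w_t-w_t'),$$

which means $\|w_t-w_t'-\eta\Delta\|\le\|w_t-w_t'\|$. The vector $w_{t+1}-w'_{t+1}$ differs from $w_t-w_t'-\eta\Delta$ by at most $2\alpha\eta$. Induction completes the proof. $\square$

## C PROOF OF THEOREM 1

*Proof.* (a) Let $\sigma=\varphi(v)>0$. For $\rho>0$, put $w=\rho v$, $g=-\nabla\mathcal L_\mu(w)$ and $M=M_\mu(w)$. Then

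$$v^Tg\ge\sigma M>0,\qquad\|g\|\le2M,\qquad M\le e^{-\sigma\rho}.$$

Take $z=\varepsilon v-cg$ with $c>0$. Then $m_w(z)=-c\rho\,v^Tg<0$, and

$$-\nabla\mathcal L_{\mu'}(w)=\big[\,1-\alpha-\alpha c\,q(-c\rho\,v^Tg)\,\big]\,g.$$

The bracket is positive at $c=0$. It is nonpositive at $c=2/\beta$, because $q\ge1/2$ on negative arguments. Choose $c\in(0,2/\beta]$ at which it vanishes. Then $w$ minimizes $\mathcal L_{\mu'}$.

For large $\rho$,

$$\|z\|^2\le\varepsilon^2-2c\varepsilon\sigma M+4c^2M^2<\varepsilon^2.$$

Also $z\to\varepsilon v$ as $\rho\to\infty$. Since $\gamma u\in\operatorname{conv}S$, we have $\gamma u^Tv>\varepsilon$. So $u^Tz>0$ for large $\rho$.

The inequality $\ell(s)\ge\log2-s/2$ is strict for $s\ne0$, and $\mathcal L_{\mu'}(w)\le\mathcal L_{\mu'}(0)=\log2$. Hence $\mathbb E_{\mu'}m_w>0$, which gives $\|\bar x'\|>\varepsilon$. Finally, $\|z\|<\varepsilon$ implies $R(\mu')\ge\alpha$. By (5) for $\mu'$, we conclude that $v_t'\to v$.

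(b) By (2) and (7), $\operatorname{err}_\mu\le2M_\mu\le2\|\nabla\mathcal L_\mu\|/\Gamma$. Now apply (6). An error smaller than every mass of $\mu$ must be zero. $\square$

## D PROOF OF THEOREM 2

*Proof.* Assumption 1 holds for the clean and contaminated datasets once $N$ is large. Write $X=\operatorname{supp}\mu$, $\alpha=\alpha_N$ and $\lambda=\log(1/\alpha)$. By weak convergence, every open set meeting $X$ has $\mu_N$-mass bounded away from zero for large $N$. We also use $e^{-s}/2\le\ell(s)$ for $s\ge0$, and $\ell(s)\le e^{-s}$ for all $s$.

**Step 1: the clean run.** Let $w_t$ be trained on $\mu_N$, with losses $L_t$ and mean weights $M_t$. We claim that along any sequence $t=t_N\to\infty$,

$$v_t\to u,\qquad\tfrac12\log t\le\|w_t\|\le(1+o(1))\frac{\log t}\Gamma\quad\text{for large }N.\tag{11}$$

Sum Lemma 2(3) with $p=(\log t)u/\Gamma$, whose loss is at most $1/t$. This gives $L_t=O(\log^2t/t)$, uniformly in $N$. Since $L_t\ge\ell(\|w_t\|)$, the lower bound in (11) holds for all $t\ge t_0$, with $t_0$ independent of $N$.

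Fix $\xi>0$, and cover $X$ by finitely many open balls of diameter $\xi$ centred in $X$. For large $N$, each has $\mu_N$-mass at least some $c>0$. For every unit $v$, one of these balls lies in $\{x:v^Tx\le\gamma+\xi\}$. Thus

$$M_t\ge(c/2)\,e^{-(\Gamma+\xi)\|w_t\|}.$$

Since $m\le\log(1/q(m))$ and $s\log(1/s)$ is concave,

$$-w_t^T\nabla\mathcal L_{\mu_N}(w_t)=\mathbb E\big[q(m_{w_t})\,m_{w_t}\big]\le M_t\log\frac1{M_t}\le M_t\Big((\Gamma+\xi)\|w_t\|+\log\frac2c\Big).$$

Expand $\|w_{t+1}\|^2$, and use $G_t\le2M_t$ and the lower bound on $\|w_t\|$. There is a $t_1$, independent of large $N$, such that

$$\|w_{t+1}\|\le\|w_t\|+\eta M_t(\Gamma+2\xi)\qquad(t\ge t_1).$$

Inequality (7) holds for $\mu_N$ as well, because $\operatorname{supp}\mu_N\subseteq X$. So $u^Tw_{t+1}\ge u^Tw_t+\eta M_t\Gamma$. Summing both inequalities from $t_1$,

$$u^Tw_t\ge\frac\Gamma{\Gamma+2\xi}\|w_t\|-O(1).$$

As $\xi$ is arbitrary, $v_t\to u$.

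By convexity and $\eta\le1/4$, we have $L_{t+1}\ge L_t-\eta G_t^2\ge L_t-M_t^2$. Since $M_t\le\min\{L_t,1/2\}$, this gives $L_{t+1}\ge L_t/2$ and $1/L_{t+1}-1/L_t\le2$. As $L_1\ge\ell(1)>1/4$, we obtain $L_t\ge1/(4t)$. On the other hand, $L_t\le e^{-\|w_t\|\varphi(v_t)}$ and $\varphi(v_t)\to\Gamma$. This proves (11).

**Step 2: comparison with the clean run.** By Lemma 3, $\|w_t'-w_t\|\le2\alpha\eta t$. If $\tau=0$, this is $o(\log t)$. Indeed, $\alpha t\le\sqrt\alpha$ when $t\le\alpha^{-1/2}$, and otherwise $\log t\ge\lambda/2$ while $\alpha t=o(\lambda)$. So (11) gives $v_t'\to u$, which settles the case $\tau=0$.

If $0<\tau<\infty$, then $\log t\sim\lambda$, and (11) gives

$$\limsup_N\|w_t'\|/\lambda\le1/\Gamma+2\tau.\tag{12}$$

**Step 3: rescaling.** Let $\mu_N'$ be the contaminated dataset, and put

$$Y_t=w_t'/\lambda,\qquad\bar\eta=\eta\alpha/\lambda,\qquad F_N(y)=\frac{\mathcal L_{\mu'_N}(\lambda y)}{\alpha\lambda}.$$

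Lemma 2(3) becomes

$$\|Y_{t+1}-p\|^2\le\|Y_t-p\|^2-2\bar\eta\,\big(F_N(Y_{t+1})-F_N(p)\big).\tag{13}$$

Summing, and using that the loss decreases,

$$F_N(Y_t)\le F_N(p)+\frac{\|Y_1-p\|^2}{2\bar\eta(t-1)}.\tag{14}$$

We need two properties of $F_N$.

(i) *$F_N\ge h$ everywhere, and $F_N(p)\to h(p)$ for $p\in K$.* The outlier term lies between $h$ and $h+(\log2)/\lambda$. On $K$, the clean term is at most $e^{-\lambda}/(\alpha\lambda)=1/\lambda$.

(ii) *If $y_N\to y$ and $F_N(y_N)$ is bounded, then $y\in K$.* Otherwise there are $\xi\in(0,1)$ and an open ball meeting $X$ on which $m_{y_N}\le1-\xi$ for large $N$. The clean term is then at least a constant times $e^{\xi\lambda}/\lambda$, which diverges.

**Step 4: finite positive $\tau$.** Interpolate linearly between the points $Y_t$, placed at times $\bar\eta t$. By (13) with a fixed $p\in K$, these curves are uniformly bounded on bounded time intervals. By Lemma 2(4), their speeds satisfy

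$$\frac{\|Y_{t+1}-Y_t\|}{\bar\eta}\le\frac{2\|Y_t\|}{\bar\eta t}.$$

By the Arzelà–Ascoli theorem, every subsequence has a further subsequence converging locally uniformly on $(0,\infty)$ to a locally Lipschitz curve $y$.

By (14) and (ii), this curve lies in $K$. By (12), $\|y(\tau)\|\le1/\Gamma+2\tau$. Since $u/\Gamma$ is the unique point of least norm in $K$, it follows that $y(\tau)\to u/\Gamma$ as $\tau\downarrow0$. Summing (13) and using (i), we get for $p\in K$ and $0<\tau<\tau'$

$$\|y(\tau')-p\|^2-\|y(\tau)-p\|^2\le2\int_\tau^{\tau'}\big(h(p)-h(y(s))\big)\,ds.$$

This implies (8) wherever $y$ is differentiable, so a solution exists.

If $y$ and $\tilde y$ both solve (8), take $p=\tilde y$ in one inequality and $p=y$ in the other. Adding them gives $\frac d{d\tau}\|y-\tilde y\|^2\le0$. The solution is therefore unique, and the whole sequence converges to it.

**Step 5: $\tau=\infty$.** By hypothesis, the continuous function $\mathbb E_\mu(-m_v)_++h(v)$ is positive on the unit sphere. The functions $v\mapsto\mathbb E_{\mu_N}(-m_v)_+$ are uniformly Lipschitz and converge pointwise, hence uniformly on the sphere. Using $\ell(s)\ge(-s)_+$, we obtain $c>0$ such that

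$$F_N(y)\ge c\|y\|\ \text{ for all }y\text{ and large }N,\qquad h(y)\ge c\|y\|\ \text{ for }y\in K.$$

Thus $h$ attains a positive minimum on $K$. Two distinct minimizers cannot lie on one ray, since $h$ is positively homogeneous. By the strict triangle inequality, their midpoint would then have $\varphi>1$. Shrinking the midpoint would give a point of $K$ with smaller $h$. So the minimizer $y(\infty)$ is unique.

If $\bar\eta t_N\to\infty$, then (14) with $p=y(\infty)$ gives $\limsup F_N(Y_{t_N})\le h(y(\infty))$. Hence $Y_{t_N}$ is bounded. By (i) and (ii), each of its limit points minimizes $h$ on $K$. Therefore $Y_{t_N}\to y(\infty)$.

Finally, for finite $\tau$, (14) and (i) give $h(y(\tau))\le h(y(\infty))+\|y(\infty)\|^2/(2\tau)$. It follows that $y(\tau)\to y(\infty)$ as $\tau\to\infty$. $\square$

*Proof of Corollary 1.* The hypothesis of Theorem 2 holds because $\|z\|<\varepsilon$, and $h(y)=\varepsilon\|y\|-y^Tz$. By homogeneity, $y(\infty)$ has direction $u$ exactly when it equals $u/\Gamma$.

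At $u/\Gamma$, the gradient of $h$ is $\varepsilon u-z$, and the superdifferential of the concave function $\varphi$ is $\operatorname{conv}S-\varepsilon u$. The constraint $\varphi\ge1$ is strictly feasible. By the KKT conditions, $u/\Gamma$ is optimal if and only if

$$\varepsilon u-z=s(\tilde x-\varepsilon u)\quad\text{for some }s\ge0,\ \tilde x\in\operatorname{conv}S.$$

This says $\varepsilon u=(z+s\tilde x)/(1+s)$. Since $\varepsilon u\notin\operatorname{conv}S$, it is equivalent to $\varepsilon u\in\operatorname{conv}(S\cup\{z\})$. Because $u\in\operatorname{span}S$, the condition forces $z\in\operatorname{span}S$. $\square$

## E PROOF OF THEOREM 3

*Proof.* (a) Apply Lemma 1 to $\mathcal L_\mu$ at $w_t$ and $w_t'$, whose norms are $\rho$ and $\rho'$. Let $G_t'=\|\nabla\mathcal L_{\mu'}(w_t')\|$. By Lemma 3,

$$\|\Delta\|\le G_t+G_t'+2\alpha,\qquad\|w_t-w_t'\|\le\min\{2\alpha\eta t,\ \rho+\rho'\}.$$

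Lemma 2(4), applied to both runs, now gives

$$\Delta^T(w_t-w_t')\le2\alpha\eta t\,(G_t+G_t')+2\alpha(\rho+\rho')\le6\alpha(\rho+\rho').$$

By (3), $\varepsilon\underline M\|v_t-v_t'\|^2\le12\alpha$. By (2), $\underline M$ is at least half the smaller of the two errors.

(b) Both limits exist, since $R(\mu')\ge(1-\alpha)R>0$. Apply (5) at $w_t$ and $w_t'$, and let $t\to\infty$ using $G_t\to0$ and (6).

(c) Let $b=\sqrt{1-\varepsilon^2}$. Let $\mu$ put mass $R$ on $x_1=(\varepsilon,0)$ and mass $1-R$ on $x_2=(\varepsilon,b)$. The outlier is $z=(-1,0)$.

The point $x_1$ is an adversarial error for every $w$, and $x_2$ is not an error for $w=x_2$. So $R(\mu)=R$. Also $\|\bar x\|>\varepsilon$. Since

$$-e_1^T\nabla\mathcal L_\mu(w)=\varepsilon M_\mu(w)(1-e_1^Tv),\qquad M_\mu\ge R/2,$$

the convergence $G_t\to0$ gives $v(\mu)=e_1$.

The contaminated mean has norm larger than $\varepsilon$ when $\alpha$ is small. The same holds when $\alpha,\varepsilon,R\le1/4$, because its second coordinate then exceeds $1/2$. No unit $v$ has both $v^Tx_1\ge\varepsilon$ and $v^Tz\ge\varepsilon$, so $\mathcal L_{\mu'}$ is coercive. It has a minimizer $w=\rho(\cos\theta,\sin\theta)$ with $|\theta|\le\pi$, and $\rho>0$ by Lemma 2(1). Hence

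$$\|v(\mu)-v(\mu')\|^2=2(1-\cos\theta).$$

Let $q_1,q_2,q_z$ be the weights at $w$, and let $M=Rq_1+(1-R)q_2$. The two coordinates of $\nabla\mathcal L_{\mu'}(w)=0$ read

$$\varepsilon M(1-\cos\theta)=\beta q_z(1+\varepsilon\cos\theta),\tag{15}$$

$$(1-R)\,b\,q_2=\varepsilon(M+\beta q_z)\sin\theta.\tag{16}$$

Let $\alpha\to0$. Then $\theta\to0$ by (b). Since $R/2\le M\le1$, equation (16) shows that $\theta>0$ and $q_2=\Theta(\theta)$. Therefore

$$m_w(x_2)=\log(1/q_2-1)\sim\log(1/\theta).$$

We also have $m_w(x_2)=\rho\,(b\sin\theta-\varepsilon(1-\cos\theta))\sim\rho b\theta$. It follows that $\rho\to\infty$ and $\rho\theta^2\to0$. Consequently $m_w(x_1)=-\rho\varepsilon(1-\cos\theta)\to0$ and $m_w(z)\to-\infty$. So $M\to R/2$ and $q_z\to1$, and (15) gives

$$2(1-\cos\theta)\sim\frac{4(1+\varepsilon)\beta}{\varepsilon R}.$$

Now let $\alpha,\varepsilon,R\le1/4$. Then $\varepsilon/b\le1/3$, so (16) gives $M\le R+(M+\beta)/3$. That is, $M\le(3R+\beta)/2$. If $\cos\theta\le0$, the claimed bound is immediate. Otherwise $q_z\ge1/2$, and (15) gives

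$$1-\cos\theta\ge\frac\beta{\varepsilon(3R+\beta)}\ge\min\Big\{\frac1{4\varepsilon},\frac\beta{4\varepsilon R}\Big\}\ge\min\Big\{1,\frac\alpha{4\varepsilon R}\Big\}.\qquad\square$$

## F STABILITY IN $l_p$ SPACE

Let $1<p<\infty$, with conjugate exponent $p^*$. In this appendix, data lie in the $l_p$ unit ball and $m_w(x)=w^Tx-\varepsilon\|w\|_{p^*}$. The quantities $\mathcal L_\mu$, $M_\mu$ and $R(\mu)$ are defined from this margin. The modulus of convexity of $l_{p^*}$ is

$$\omega(D)=\inf\big\{1-\tfrac12\|v+v'\|_{p^*}:\ \|v\|_{p^*}=\|v'\|_{p^*}=1,\ \|v-v'\|_{p^*}\ge D\big\}.$$

It satisfies $\omega(D)\ge(D/2)^{p^*}/p^*$ for $p\le2$ (Clarkson, 1936), and $\omega(D)\ge(p^*-1)D^2/8$ for $p\ge2$ (Ball et al., 1994).

**Proposition 1.** *Let $R(\mu)>0$. Let $w$ and $w'$ be nonzero minimizers for $\mu$ and for an $\alpha$-contamination of $\mu$, with $l_{p^*}$-normalized directions $v$ and $v'$. Then*

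$$\omega(\|v-v'\|_{p^*})\le\frac{(1+\varepsilon)\beta}{\varepsilon R(\mu)}.$$

*Proof.* Let $\rho,\rho'$ be the $l_{p^*}$ norms of $w,w'$, and let $s,s'$ be the gradients of that norm at these points. Then $\|s\|_p=s^Tv=1$, and likewise for $s'$. The computation in Appendix A, with $x-\varepsilon s$ in place of $x-\varepsilon v$, gives

$$\Delta^T(w-w')\ge\varepsilon\big[M\rho'(1-s^Tv')+M'\rho\,(1-s'^Tv)\big].$$

Here $M,M'\ge R(\mu)/2$. Also $1-s^Tv'=2-s^T(v+v')\ge2\,\omega(\|v-v'\|_{p^*})$, and the same bound holds for $1-s'^Tv$. The two stationarity conditions give $\|\Delta\|_p\le(1+\varepsilon)\beta$. By Hölder's inequality, the left side is at most $(1+\varepsilon)\beta(\rho+\rho')$. Dividing by $\rho+\rho'$ proves the claim. $\square$
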